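# The Number of Fingers Needed for Near-Optimal Grasping and Fixturing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given an object that admits a closure grasp, how many frictionless fingers are needed to come within a factor $1-\epsilon$ of the quality attainable with unlimited fingers? For the residual radius, the quantitative Steinitz theorem gives $O(\epsilon^{-5/2})$ fingers in space and $O(\epsilon^{-1})$ in the plane. These exponents are optimal for arbitrary point sets, but we show that they are not optimal for wrenches, and we determine the worst-case order over all objects. In space it is $\Theta(\epsilon^{-3/2})$, both for the residual radius and for the nasty finger measure. In the plane the two measures differ: the order is $\Theta(\epsilon^{-1/2})$ for the first and $\Theta(\epsilon^{-1/2}\sqrt{\log(1/\epsilon)})$ for the second. For the nasty finger measure we assume that fingers may be placed anywhere on the boundary. The spatial upper bound comes from a Steinitz-type theorem for compact subsets of semialgebraic sets ruled by planes, whose exponent does not depend on the ambient dimension. It also shows that $O_k(\epsilon^{-3/2})$ fixture elements suffice for the residual radius of a frictionless assembly of $k$ objects.

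## 1 Introduction

Suppose that a rigid object $B$ is held by frictionless point fingers which share a unit budget of force. Adding a finger cannot weaken the grasp, and as fingers are added its quality can approach a limit determined by the object. We ask how fast this limit can be approached.

The known answer treats the available force-torques as arbitrary points of $\mathbb R^6$, or of $\mathbb R^3$ for a planar object. Teichmann and Mishra [TM00] observed that these points are special: they all lie on the boundary of their convex hull. They wondered whether this structure affects the efficiency of their covering algorithms. Here we show that the structure of force-torque space changes the number of fingers that is needed in the first place.

### 1.1 Grasping Theory

We follow the model of [TM00]. A finger at $\mathbf p\in\partial B$, where the inward unit normal is $\mathbf n(\mathbf p)$, produces the *wrench*
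$$\Gamma(\mathbf p)=[\mathbf n(\mathbf p),\ \mathbf p\times\mathbf n(\mathbf p)].$$
Wrenches of spatial and planar objects lie, respectively, on
$$W_3=\{(\mathbf n,z)\in\mathbb R^3\times\mathbb R^3:|\mathbf n|=1,\ \mathbf n\cdot z=0\},\qquad W_2=\{(\mathbf n,z)\in\mathbb R^2\times\mathbb R:|\mathbf n|=1\}.$$

A *grasp* $G$ is a subset of a set $S\subseteq\partial B$ of allowed contacts. Throughout, we assume that $U=\Gamma(S)$ is compact and that $K=\operatorname{conv}U$ has the origin in its interior. The second condition says that a closure grasp exists.

Let $\mathcal B(\rho)$ be the ball of radius $\rho$ about the origin. The *residual radius* [KMY92] and W. Meyer's *nasty finger* measure (see [TM00]) are
$$r(A)=\max\{\rho:\mathcal B(\rho)\subseteq\operatorname{conv}A\},\qquad r_{nasty}(G)=\max\{\lambda:-\lambda\Gamma(\partial B)\subseteq\operatorname{conv}\Gamma(G)\}.$$
The first is applied to $A=\Gamma(G)$. The second is the largest push, anywhere on the boundary, that $G$ is sure to resist. Whenever we use it we take $S=\partial B$.

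Call $C\subseteq U$ *$\epsilon$-universal* if
$$\operatorname{conv}C\supseteq(1-\epsilon)\,(K\cap-K).$$
Such a set is within a factor $1-\epsilon$ of optimal for every measure defined by scaling an origin-symmetric body, and in particular for the residual radius. The same holds for the nasty finger measure. Indeed, $-\lambda K\subseteq K$ forces $\lambda\le1$ by volume, and then $-\lambda K\subseteq K\cap-K$.

### 1.2 The Number of Fingers

Let $N_r(\epsilon)$ be the least $N$ such that every pair $(B,S)$ has a grasp $G$ of at most $N$ fingers with $r(\Gamma(G))\ge(1-\epsilon)r(\Gamma(S))$. Define $N_{nasty}(\epsilon)$ in the same way by the condition $r_{nasty}(G)\ge(1-\epsilon)r_{nasty}(\partial B)$, and $N_{univ}(\epsilon)$ by the condition that $\Gamma(G)$ is $\epsilon$-universal. Then $N_r$ and $N_{nasty}$ are at most $N_{univ}$.

**Theorem 1.1** *As $\epsilon\to0$, these numbers have the following orders.*

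| | $N_r(\epsilon)$ | $N_{nasty}(\epsilon)$ and $N_{univ}(\epsilon)$ |
|---|---|---|
| planar objects | $\Theta(\epsilon^{-1/2})$ | $\Theta\big(\epsilon^{-1/2}\sqrt{\log(1/\epsilon)}\big)$ |
| spatial objects | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-3/2})$ |

*The lower bounds hold for smooth strictly convex objects with $S=\partial B$. The shape and size of these objects depend on $\epsilon$.*

Equivalently, the worst-case relative loss with $c$ fingers is of order $c^{-2/3}$ in space. In the plane it is of order $c^{-2}$ or $c^{-2}\log c$, according to the measure.

The spatial upper bound uses only the fact that $W_3$ is a two-parameter algebraic family of planes. Call $V\subseteq\mathbb R^d$ *$(m,\ell)$-ruled* if it is the union of the flats $a+\operatorname{span}(b_1,\dots,b_\ell)$, where $(a,b_1,\dots,b_\ell)$ ranges over a semialgebraic set of dimension at most $m$ and the $b_i$ are linearly independent.

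**Theorem 1.2** *Let $V\subseteq\mathbb R^d$ be $(m,\ell)$-ruled with $\ell\ge2$, and let $0<\epsilon<1$. Every compact $U\subseteq V$ with the origin in the interior of its convex hull has an $\epsilon$-universal subset of size*
$$O\big(\epsilon^{-(m+\ell-1)/2}\big),$$
*where the constant depends only on $V$. For finite $U$ and fixed $d$, such a subset can be found deterministically with $O(|U|\epsilon^{-(d-1)})$ arithmetic operations.*

The exponent cannot be lowered, as a sphere in $V=\mathbb R^{m+\ell}$ shows. The condition $\ell\ge2$ cannot be dropped either: $W_2$ is $(1,1)$-ruled, and there a logarithmic factor appears.

### 1.3 Related Geometric Results

The quantitative Steinitz theorem originates with Bárány, Katchalski and Pach [BKP82], who select $2d$ points and lose a factor depending on $d$. Ivanov and Naszódi [IN24] made this factor polynomial. Our regime is that of Kirkpatrick, Mishra and Yap [KMY92]. They show that $O(\epsilon^{-(d-1)/2})$ points retain a fraction $1-\epsilon$ of the residual radius, and that general sets in $\mathbb R^d$ need this many. The colorful version of De Loera, La Haye, Rolnick and Soberón [DLRS17] has the same exponent, as do the $\epsilon$-kernels of Agarwal, Har-Peled and Varadarajan [AHV04]. As far as we know, the resulting bounds $O(\epsilon^{-5/2})$ and $O(\epsilon^{-1})$ were the best available for arbitrary objects.

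Bounds that depend on the object are of a different kind. For instance, the discretization in [TM00, Section 5] has additive error, and its size depends on the area and the face perimeters of $B$. Our constants do not depend on $B$ or $S$.

Several of our tools are borrowed. Lemma 2.2 adapts the offset-surface argument of Dudley [Dud74] and of Bronshtein and Ivanov [BI75]. The split into a directly estimated part and a rescaled part follows the pattern of induction on scales in Bourgain and Guth [BG11]. Changing the center of polarity is used for Steinitz problems in [IN24]. Lemma 5.1 is a simple corrugation, as in convex integration.

Section 2 proves a packing bound on ruled sets. Section 3 turns it into a selection algorithm and applies it to grasping and fixturing. Planar objects are treated in section 4, and the lower bounds in section 5. Section 6 contains concluding remarks.

## 2 Packing on Ruled Sets

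Fix an $(m,\ell)$-ruled set $V$ with $\ell\ge2$, and put
$$D=m+\ell,\qquad\alpha=(D-1)/2.$$

We consider sets of pairs $(p,F)$, where $p$ is a point and $F$ a function. The *width* $\omega(Y)$ of such a set is the supremum of $|F(p')|$ over $(p,F),(p',F')\in Y$. The set is a *system* if $F(p)=0$ and $F(p')\ge0$ for all of its pairs. A system is *$\epsilon$-separated* if
$$F(p')+F'(p)\ge\epsilon$$
for any two distinct pairs. Our goal is to bound the size of separated systems of affine functions on $V$ and on its projective images.

### 2.1 Charts

For an invertible $(d+1)\times(d+1)$ matrix $T$, let $V_T$ be the set of $x\in\mathbb R^d$ such that
$$(x,1)\in T\operatorname{span}\{(a,1),(b_1,0),\dots,(b_\ell,0)\}$$
for one of the tuples defining $V$. An invertible affine map takes $V_T$ to another set of this form. Let $Q=[0,1]^m\times[-1,1]^\ell$.

We use the Yomdin–Gromov lemma [Gro87]; complete proofs are in [PW06, Bur08]. It states that a semialgebraic subset of $[-1,1]^N$ of dimension at most $m$ is the union of the images of finitely many $C^3$ maps from $(0,1)^m$, whose partial derivatives of order at most 3 are bounded by 1. The number of maps is bounded in terms of $N$, $m$, and the number and degrees of the defining polynomials.

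**Lemma 2.1** *There is a number $N_0$ such that, for every $T$, the set $V_T\cap\mathcal B(1)$ is covered by the images of at most $N_0$ maps*
$$\varphi(t,s)=a(t)+\sum_{i=1}^\ell s_ib_i(t),\qquad(t,s)\in Q,$$
*where the coordinates of $a$ and the $b_i$ have all derivatives of order at most 3 bounded by 1 on $(0,1)^m$.*

**Proof.** Consider the $\ell$-flats of $V_T$ that meet $\mathcal B(1)$. Represent each by its point $a$ nearest the origin and an orthonormal basis $b_1,\dots,b_\ell$ of its direction space. To fix the basis, apply Gram–Schmidt to the projections of the coordinate vectors, discarding zero vectors.

This representation is a semialgebraic function of $T$ and the original tuple. For each $T$ its image therefore has dimension at most $m$, and by quantifier elimination its complexity is bounded independently of $T$. Apply the Yomdin–Gromov lemma to the image, and extend the maps continuously to $[0,1]^m$. A point of the flat that lies in $\mathcal B(1)$ has coordinates $|s_i|\le1$. □

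Let $\mathcal F$ be the class of $C^2$ functions on $Q$ that are affine in $s$, and for which $|F|$, $|\nabla F|$, $\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$ are at most $M$. We fix $M\ge1$ so large that $f\circ\varphi\in\mathcal F$ for every chart $\varphi$ and every affine $f$ with $|f(0)|\le1$ and $|\nabla f|\le d$. By Arzelà–Ascoli, $\mathcal F$ is compact in the $C^2$ norm.

### 2.2 Large gradients

**Lemma 2.2** *Let $0<\gamma\le1$ and $0<\epsilon\le2$. An $\epsilon$-separated system in $Q\times\mathcal F$, all of whose pairs satisfy $|\nabla F(p)|\ge\gamma$, has at most $A_\gamma\epsilon^{-\alpha}$ pairs, where $A_\gamma$ depends only on $\gamma$, $M$ and $D$.*

**Proof.** Put $\Lambda=M/\gamma$. With each pair associate
$$\nu=\nabla F(p)/|\nabla F(p)|,\qquad q=p-\nu/(8\Lambda).$$
Take two distinct pairs and let $\Delta=p'-p$. Taylor's formula and the inequalities $F(p'),F'(p)\ge0$ give
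$$\nu\cdot\Delta\ge-\Lambda|\Delta|^2,\qquad\nu'\cdot\Delta\le\Lambda|\Delta|^2.\tag{1}$$
Hence $(\nu-\nu')\cdot\Delta\ge-2\Lambda|\Delta|^2$, and so
$$|q'-q|^2\ge\tfrac12|\Delta|^2+|\nu-\nu'|^2/(64\Lambda^2).\tag{2}$$

Since $\nu\cdot\Delta+\Lambda|\Delta|^2\ge0$, we also have $F(p')\le M(\nu\cdot\Delta+\Lambda|\Delta|^2)+M|\Delta|^2$. Adding the symmetric inequality and using (2),
$$\epsilon\le M(\nu-\nu')\cdot\Delta+2M(\Lambda+1)|\Delta|^2=O(|q'-q|^2).$$
Furthermore, (1) gives $|\nu\cdot\Delta|\le\Lambda|\Delta|^2+|\nu-\nu'||\Delta|$, while $\nu\cdot(\nu-\nu')=|\nu-\nu'|^2/2$. Therefore
$$|\nu\cdot(q'-q)|=O(|q'-q|^2).\tag{3}$$

Divide the bounded range of $q$ into $O(1)$ sufficiently small cubes. In one cube, let $\nu_0$ be the normal of any of its pairs. By (2) and (3), any two of its points satisfy $|\nu_0\cdot(q'-q)|\le|q'-q|/2$. Their projections to $\nu_0^\perp$ thus form a bounded, $\Omega(\sqrt\epsilon)$-separated set in dimension $D-1$. Such a set has $O(\epsilon^{-\alpha})$ points. □

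### 2.3 Small gradients

Call a subset of $Q\times\mathcal F$ *negligible* if it has countable covers $\{Y_i\}$ with $\sum\omega(Y_i)^\alpha$ arbitrarily small. A countable union of negligible sets is negligible. Passing to an $\eta$-neighborhood increases a width by $O(\eta)$, so the covers can be taken open, and finite if the set is compact.

The next lemma is where we need $\ell\ge2$.

**Lemma 2.3** *A compact system $Z\subseteq Q\times\mathcal F$ in which every pair satisfies $\nabla F(p)=0$ is negligible.*

**Proof.** For a pair $(p,F)$ write $H=\nabla^2F(p)$. Then
$$F(p')=\tfrac12H(p'-p,p'-p)+O(|p'-p|^3).\tag{4}$$
The form $H$ vanishes on the subspace $\Sigma=\{0\}\times\mathbb R^\ell$.

First consider the pairs for which all mixed derivatives $\partial_t\partial_sF$ vanish at $p=(t,s)$. Since $F$ is affine in $s$, both $F$ and $\partial_tF$ vanish at $(t,s')$ for every $s'$. Thus $|F(t',s')|\le M|t'-t|^2$. Grouping these pairs by cubes of side $\eta$ in the variable $t$ gives
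$$\sum\omega^\alpha=O(\eta^{-m}\eta^{D-1})=O(\eta^{\ell-1}).$$
So they form a negligible set.

For every other pair, $H$ has a nonzero row with zero diagonal entry, and hence takes a negative value. These pairs are covered by countably many compact sets $Y\subseteq Z$ of the following kind: there are a unit vector $e$ and an integer $j\ge1$ such that $H(e,e)\le-1/j$ throughout $Y$, and the points of $Y$ have small diameter in terms of $j$ and $M$. It suffices to treat one such $Y$.

By (4) and $F(p')\ge0$, the directions of differences of points of $Y$ are bounded away from $\pm e$. The points therefore lie on a Lipschitz graph over $e^\perp\cong\mathbb R^{D-1}$. Let $\psi:e^\perp\to\mathbb R^D$ parametrize this graph, and let $E\subset e^\perp$ be the compact projection of the points. For $A\subseteq e^\perp$, let $Y(A)$ consist of the pairs of $Y$ whose point projects into $A$. Since $\omega(Y(A))=O((\operatorname{diam}A)^2)$, the set $Y(A)$ is negligible whenever $A$ has measure zero.

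By the theorems of Lebesgue and Rademacher, almost every $y_0\in E$ is a density point of $E$ at which $\psi$ has a derivative $L$. Fix such a point. The range of $L$ is a hyperplane and $\dim\Sigma\ge2$, so there is a unit vector $\sigma$ with $L\sigma\in\Sigma$.

For any pair in $Y(\{y_0\})$, the form $\widetilde H(x,x')=H(Lx,Lx')$ is positive semidefinite. Indeed, by density every $x$ is a limit of vectors $(y_i-y_0)/\rho_i$ with $y_i\in E$ and $\rho_i\downarrow0$, and then
$$0\le F(\psi(y_i))/\rho_i^2\longrightarrow\tfrac12\widetilde H(x,x).$$
As $\widetilde H(\sigma,\sigma)=0$, the vector $\sigma$ lies in the kernel of $\widetilde H$. Note that the same $\sigma$ serves for all pairs over $y_0$.

Let $A$ be the closed ball of radius $\rho$ about $y_0$, and let $\rho\to0$. By compactness, the Hessian of every pair in $Y(A)$ is within $o(1)$ of the Hessian of some pair over $y_0$. Also $\psi(y')-\psi(y)=L(y'-y)+o(\rho)$ on $A$. For pairs over $y,y'\in A$, equation (4) now gives
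$$|F(p')|=O\big(\operatorname{dist}(y'-y,\mathbb R\sigma)^2\big)+o(\rho^2),$$
where the constant in $O(\cdot)$ depends only on $Y$.

Fix $R\ge1$, and cut $A$ into $O(R^{D-2})$ tubes of radius $\rho/R$ parallel to $\sigma$. If $\rho$ is small enough, depending on $y_0$ and $R$, the pairs over each tube have width $O(\rho^2/R^2)$. So $Y(A)$ has a cover with
$$\sum\omega^\alpha=O\big(R^{D-2}(\rho/R)^{D-1}\big)=O(\rho^{D-1}/R).$$

By Vitali's covering theorem, countably many disjoint balls of this kind, of radius at most 1, cover almost all of $E$. Their total volume is bounded, so together they contribute $O(1/R)$. The pairs over the remaining null set are negligible. Since $R$ is arbitrary, $Y$ is negligible. □

**Lemma 2.4** *For every $\theta>0$ there are $\gamma\in(0,1]$ and $N_1$ with the following property. Every finite system in $Q\times\mathcal F$ whose pairs satisfy $|\nabla F(p)|\le\gamma$ can be partitioned into at most $N_1$ parts $Y_i$ with $\sum\omega(Y_i)^\alpha\le\theta$.*

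**Proof.** Otherwise, for each $j$ there is a counterexample $Z_j$ with $\gamma=1/j$ and $N_1=j$. A subsequence converges in the Hausdorff metric to a compact system $Z$ in which all the gradients $\nabla F(p)$ vanish. By Lemma 2.3, $Z$ has a finite open cover with $\sum\omega^\alpha\le\theta$. This also covers $Z_j$ for all large $j$ in the subsequence, a contradiction. □

### 2.4 Rescaling

**Theorem 2.5** *There is a constant $A$, depending only on $V$, such that for every $T$ and $\epsilon>0$, every finite $\epsilon$-separated system $Z$ of points of $V_T$ and affine functions satisfies*
$$|Z|\le1+A\,(\omega(Z)/\epsilon)^\alpha.$$

**Proof.** Take $\gamma$ and $N_1$ from Lemma 2.4 with $\theta=1/(2N_0)$, and put $A=2N_0(A_\gamma+2^\alpha N_1)$. We use induction on $|Z|$, for all $T$ and $\epsilon$ at once. Let $|Z|\ge2$. After scaling the functions we may assume $\omega(Z)=1$, and then $\epsilon\le2$.

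By John's theorem, an affine change of coordinates places the convex hull of the points inside $\mathcal B(1)$, in such a way that it contains the ball of radius $1/d$ about the origin within its affine hull. Compose each function with the orthogonal projection onto that hull. This changes no value at a point of $Z$. Since $0\le f\le1$ on the convex hull, every function now has $|f(0)|\le1$ and $|\nabla f|\le d$.

Assign each pair to a chart of Lemma 2.1 and pull it back to $Q\times\mathcal F$. In one chart, at most $A_\gamma\epsilon^{-\alpha}$ pairs have gradient of norm at least $\gamma$. The remaining pairs split into at most $N_1$ parts with $\sum\omega^\alpha\le\theta$. Each part has width less than 1, so it corresponds to a proper subset of $Z$, to which the induction hypothesis applies. Hence
$$|Z|\le N_0\big(A_\gamma\epsilon^{-\alpha}+N_1+A\theta\epsilon^{-\alpha}\big)\le A\epsilon^{-\alpha}.\qquad\square$$

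## 3 The Selection Framework

For $C\subset\mathbb R^d$ let $C^\circ=\{u:u\cdot w\le1\text{ for all }w\in C\}$. We work with the convex body $P=U^\circ$. Each $w\in U$ defines a constraint of $P$, with *slack* $\sigma_w(u)=1-u\cdot w$. Since $U$ is compact, some slack vanishes at each point of $\partial P$. In this section and the next, $0<\epsilon<1$ and $\delta=\epsilon/2$.

**Lemma 3.1** *Let $C\subseteq U$ be finite. Suppose that for every $u'\in C^\circ$ there is a point $u_*\in P$ with $(1-\delta)u'+\delta u_*\in P$. Then $C$ is $\epsilon$-universal.*

**Proof.** The set $C^\circ$ is bounded, so $\operatorname{conv}C$ contains the origin and equals $C^{\circ\circ}$. If $y\in K\cap-K$, then $|u\cdot y|\le1$ on $P$. Hence $(1-\delta)u'\cdot y\le1+\delta$ for all $u'\in C^\circ$, that is, $\frac{1-\delta}{1+\delta}y\in C^{\circ\circ}$. This factor is at least $1-\epsilon$. □

We first make $P$ fat. For $i=1,\dots,d$, choose a nonzero linear functional $g_i$ that vanishes on $p_j-q_j$ for all $j<i$. Let $p_i$ and $q_i$ maximize and minimize it on $P$, and scale it so that $g_i(p_i-q_i)=1$. Let $u_*$ be the average of these $2d$ points.

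In the coordinates $g_i$, the body $P$ lies in a unit cube and contains the points $u_*\pm(p_j-q_j)/(2d)$. The vectors $p_j-q_j$ form a triangular matrix with unit diagonal and entries in $[-1,1]$, whose inverse is bounded in terms of $d$. After scaling, $P$ therefore lies between the balls of radii 1 and $R=R(d)$ about $u_*$. In this metric the *relative slack* $\sigma_w(u)/\sigma_w(u_*)$ is 1-Lipschitz in $u$, and it takes values in $[0,1+R]$ on $P$.

```
SELECT CONTACTS
Input:  Set U; accuracy ε = 2δ.
Output: An ε-universal subset C.

    compute u* and the metric above
    shoot O(δ^{-(d-1)}) rays from u*, obtaining a set X ⊂ ∂P
        within distance δ/2 of every point of ∂P
    C = ∅
    for all u ∈ X:
        if σ_w(u) ≥ (δ/2) σ_w(u*) for all w ∈ C then
            add to C some w ∈ U with σ_w(u) = 0
end{SELECT CONTACTS}.
```

The rays can pass through a uniform grid on the surface of a cube about $u_*$, since radial projection onto $\partial P$ is Lipschitz with a constant depending only on $d$.

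**Proof of Theorem 1.2.** On termination, every $u\in\partial P$ has some $w\in C$ with $\sigma_w(u)<\delta\sigma_w(u_*)$. Let $u'\in C^\circ\setminus P$, and let $u=(1-\mu)u'+\mu u_*$ be the point where the segment $u_*u'$ leaves $P$. Every $w\in C$ satisfies $\sigma_w(u)\ge\mu\sigma_w(u_*)$, so $\mu<\delta$. Thus $(1-\delta)u'+\delta u_*\in P$, and Lemma 3.1 shows that $C$ is $\epsilon$-universal.

When $w$ is added because of $u$, form the pair
$$x=\frac{w}{1-u_*\cdot w},\qquad f(y)=1-(u-u_*)\cdot y.$$
The points $x$ lie on a single set $V_T$. If $x'$ comes from $w'$, then $f(x')$ is the relative slack of $w'$ at $u$. So the pairs form a $(\delta/2)$-separated system of width at most $1+R$, and Theorem 2.5 bounds $|C|$.

For finite $U$, the $2d$ linear programs take $O(|U|)$ operations [Meg84]. So does each ray and each iteration of the loop. □

Since $W_3$ is $(2,2)$-ruled, we obtain

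**Corollary 3.2** *For spatial objects, $N_{univ}(\epsilon)=O(\epsilon^{-3/2})$.*

Now consider a frictionless assembly of $k$ spatial objects, modeled in $\mathbb R^{6k}$ as in [TM00, Section 2.2]. A fixture element contributes a wrench to one block of six coordinates. A contact between two objects contributes opposite wrenches to two blocks, with torques taken about the respective centers of mass. Changing the reference point of torques is a linear map. All generalized wrenches therefore lie in a union of $k+\binom k2$ injective linear images of $W_3$. Translating each object's reference point to the origin is an invertible linear map of $\mathbb R^{6k}$, and it preserves $\epsilon$-universality. After this map the union is a $(2,2)$-ruled set that depends only on $k$.

**Corollary 3.3** *Suppose that the generalized wrenches of the allowed fixture elements and of the contacts between objects form a compact set with the origin in the interior of its convex hull. Then $O_k(\epsilon^{-3/2})$ fixture elements, together with those contacts, attain a fraction $1-\epsilon$ of the largest possible residual radius in $\mathbb R^{6k}$.*

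The general Steinitz bound for this problem is $O_k(\epsilon^{-(6k-1)/2})$.

## 4 Planar Objects

Here $U\subset W_2$ lies on a vertical cylinder. We write $u=(v,\tau)\in\mathbb R^2\times\mathbb R$.

### 4.1 The residual radius

**Theorem 4.1** *For every integer $N\ge5$ there is $C\subseteq U$ with $|C|\le36N$ and $r(C)\ge r(U)\cos(2\pi/N)$. In particular, $N_r(\epsilon)=O(\epsilon^{-1/2})$ in the plane.*

**Proof.** We may assume that $U$ is finite; the general case follows by approximation and the compactness of $U^{36N}$. Let $r=r(U)\le1$, and let $\mathcal D$ be the horizontal disk of radius $r$ about the origin.

Triangulate the upper facets of $K$ without adding vertices. If the projection of a triangle meets the interior of $\mathcal D$, call its intersection with $\mathcal D$ a *region*. The regions cover $\mathcal D$ and have disjoint interiors. No point of $U$ projects into the interior of $\mathcal D$, so all extreme points of a region lie on $\partial\mathcal D$.

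Divide $\partial\mathcal D$ into $N$ equal half-open arcs. The *type* of a region is the set of arcs it meets. Keep one triangle for each type that occurs. The bipartite incidence graph of arcs and kept regions is planar. There are at most $N$ types with one arc. By Euler's formula there are at most $3N$ with two arcs, and at most $2N$ with more. Put the at most $18N$ vertices of the kept triangles into $C$, and do the same for the lower facets.

Let $u=(v,\tau)$ be a unit vector, say with $\tau\ge0$. The point $rv$ lies in a region, so $v$ is a convex combination $\sum\lambda_ia_i$ of unit vectors with $ra_i$ in that region. In the kept region of the same type, choose $ra_i'$ on the same arc as $ra_i$. Put $v'=\sum\lambda_ia_i'$ and $\tau'=\sqrt{1-|v'|^2}$.

We have $\tau^2=\sum\lambda_i|a_i-v|^2$, and likewise for $\tau'$. By Cauchy–Schwarz,
$$v\cdot v'+\tau\tau'\ge v\cdot v'+\sum\lambda_i(a_i-v)\cdot(a_i'-v')=\sum\lambda_i\,a_i\cdot a_i'\ge\cos(2\pi/N).$$
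The point of the kept triangle over $rv'$ has height at least $r\tau'$, because $\mathcal B(r)\subseteq K$. Its inner product with $u$ is therefore at least $r\cos(2\pi/N)$. As $u$ was arbitrary, the theorem follows. □

### 4.2 Universal grasps

The preceding proof uses the roundness of the ball. For universal grasps we select constraints greedily, in an order chosen to make the count small.

**Theorem 4.2** *The set $U$ has an $\epsilon$-universal subset of size at most $54\sqrt{\epsilon^{-1}\log_2(24/\epsilon)}$.*

**Proof.** The constraint $w=(\mathbf n,z)$ is tight at $(\mathbf n,0)\in P$. So every constraint plane is non-horizontal and touches $P$ in the plane $\tau=0$.

We treat $P_+=P\cap\{\tau\ge0\}$; the lower half is symmetric. By John's theorem we can choose affine coordinates in which this half-space is still $\{\tau\ge0\}$, and $P_+$ lies between the balls of radii 1 and 3 about a point $u_*$. Then $u_*$ has height at least 1, all heights in $P_+$ are at most 6, and each horizontal section of $P_+$ has perimeter at most $6\pi$. Rescale each slack to the form
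$$\sigma_w(v,\tau)=b_w-\nu_w\cdot v-\zeta_w\tau,\qquad|\nu_w|=1.$$
Then $\sigma_w(u_*)\ge1$.

Repeat the following step as long as possible. Among the points of $\partial P$ with height at least $\delta$ at which all chosen constraints have slack at least $\delta$, take a *highest* one, $u_i=(v_i,\tau_i)$. Choose a constraint tight at $u_i$, with slack $\sigma_i$ and horizontal normal $\nu_i$.

Suppose $N\ge3$ steps have been made. Join $u_i$ to a point of $P\cap\{\tau=0\}$ at which $\sigma_i$ vanishes. For $0\le\tau\le\tau_i$, let $(v_i(\tau),\tau)$ be the point of this segment at height $\tau$. It lies in $P$ and maximizes $\nu_i\cdot v$ on its horizontal section. If $i<j$, then $\tau_j\le\tau_i$ and
$$\delta\le\sigma_i(u_j)=\nu_i\cdot(v_i(\tau_j)-v_j)\le(\nu_i-\nu_j)\cdot(v_i(\tau_j)-v_j).\tag{5}$$

In particular the normals are distinct. Arrange them in cyclic order. For each of the $N$ adjacent pairs, written with $i<j$, put
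$$\mu_{ij}=|\nu_i-\nu_j|,\qquad\Delta_{ij}(\tau)=v_i(\tau)-v_j(\tau),\qquad\lambda_{ij}=|\Delta_{ij}(\tau_j)|.$$
Then $\sum\mu_{ij}\le2\pi$, and $\mu_{ij}\lambda_{ij}\ge\delta$ by (5).

Cover $[\delta,6]$ by $J\le\log_2(12/\delta)$ intervals $[h,2h)$. Consider the adjacent pairs with $\tau_j\in[h,2h)$. Since $\Delta_{ij}$ is affine,
$$\lambda_{ij}\le2|\Delta_{ij}(h)|+|\Delta_{ij}(0)|.$$
The points $v_i(h)$ with $\tau_i\ge h$ occur on the boundary of a convex section in the cyclic order of their normals. Hence the lengths $|\Delta_{ij}(h)|$ of these pairs sum to at most $6\pi$. The same holds at height 0. Summing over the $J$ intervals gives $\sum\lambda_{ij}\le18\pi J$, and so
$$N\sqrt\delta\le\sum\sqrt{\mu_{ij}\lambda_{ij}}\le6\pi\sqrt J.$$
Thus the process stops. The set $C$ of constraints chosen for both halves has size at most $12\pi\sqrt{J/\delta}$, which is within the stated bound.

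Finally, let $u'\in C^\circ\setminus P$, say of nonnegative height. Let $u=(1-\mu)u'+\mu u_*$ be the point of $\partial P$ on the segment $u_*u'$. Its height and all chosen slacks of the upper half are at least $\mu$. Since the process has stopped, $\mu<\delta$, and Lemma 3.1 applies. □

## 5 Lower Bounds

We first show that suitable subsets of $W_2$ and $W_3$ are nearly the wrench sets of entire convex objects. Call a compact subset $U$ *admissible* if

1. $U=-U$, and the origin is interior to $\operatorname{conv}U$;
2. $U$ contains $(\mathbf n,0)$ for every unit vector $\mathbf n$;
3. $(\mathbf n,z)\in U$ implies $(\mathbf n,\lambda z)\in U$ for $0\le\lambda\le1$.

**Lemma 5.1** *For every admissible $U$ and $\eta>0$ there is a smooth strictly convex object $B$ such that $\Gamma(\partial B)$ is within Hausdorff distance $\eta$ of $U$.*

**Proof.** Take a finite $(\eta/4)$-net of $U$. Move each point by at most $\eta/4$ within $W_2$ or $W_3$, to obtain points $(\mathbf n_i,z_i)$ with distinct normals. Choose $b_i\perp\mathbf n_i$ with $\mathbf n_i\times b_i=z_i$.

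On the unit sphere or circle, choose smooth cutoffs $0\le\chi_i\le1$ with small disjoint supports and $\chi_i=1$ near $\mathbf n_i$. For small $\beta>0$, choose a smooth compactly supported $\phi:\mathbb R\to\mathbb R$ with $-\beta\le\phi'\le1$ and $\phi'(0)=1$. Put
$$g(\mathbf n)=\kappa\sum_i\chi_i(\mathbf n)\,\phi(b_i\cdot\mathbf n/\kappa).$$
On the support of $\chi_i$, the spherical gradient satisfies
$$\mathbf n\times\nabla g=\chi_i\,\phi'(b_i\cdot\mathbf n/\kappa)\ \mathbf n\times b_i+O(\kappa).$$
This quantity equals $z_i$ at $\mathbf n_i$, and it vanishes outside the supports. Take $\beta$ and the supports small, and then $\kappa$ small. By conditions 2 and 3, the set $\{(\mathbf n,\mathbf n\times\nabla g)\}$ is then within Hausdorff distance $\eta$ of $U$.

For large $R$, the function $R+g$ is the support function of a smooth strictly convex body. Let $B$ be its reflection in the origin. The point of $\partial B$ with inward normal $\mathbf n$ is $\mathbf p=-(R+g)\mathbf n-\nabla g$, and $\mathbf p\times\mathbf n=\mathbf n\times\nabla g$. □

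**Corollary 5.2** *Let $U$ be admissible and $0<\epsilon<1/2$. Then $U$ has a subset $C$ of size at most $N_r(\epsilon)$ with $r(C)\ge(1-2\epsilon)r(U)$. It also has a subset $C$ of size at most $N_{nasty}(\epsilon)$ with $\operatorname{conv}C\supseteq(1-2\epsilon)\operatorname{conv}U$.*

**Proof.** Let $K_0=\operatorname{conv}U$, and apply Lemma 5.1 with $\eta=\beta r(U)$. Then
$$(1-\beta)K_0\subseteq\operatorname{conv}\Gamma(\partial B)\subseteq(1+\beta)K_0.$$
As $K_0$ is symmetric, $r_{nasty}(\partial B)\ge(1-\beta)/(1+\beta)$.

Take a smallest grasp that is within a factor $1-\epsilon$ of optimal for the measure in question. Move each of its wrenches to a nearest point of $U$. This changes the support function by at most $\beta r(U)$ in each unit direction. The resulting sets satisfy the two assertions with the factors
$$(1-\epsilon)(1-\beta)-\beta\qquad\text{and}\qquad(1-\epsilon)\frac{(1-\beta)^2}{1+\beta}-\beta,$$
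respectively. Both exceed $1-2\epsilon$ for small $\beta$. □

For example, $U=\{(\mathbf n,z)\in W_2:|z|\le1\}$ is admissible and has $r(U)=1$. Projection to the horizontal plane gives $r(C)\le\cos(\pi/|C|)$. Hence $N_r(\epsilon)=\Omega(\epsilon^{-1/2})$ in the plane.

### 5.1 Spatial objects

**Theorem 5.3** *For spatial objects, $N_r(\epsilon)$ and $N_{nasty}(\epsilon)$ are $\Omega(\epsilon^{-3/2})$.*

**Proof.** Let $w_1=(e_1,0)$ and $w_2=(e_2,e_1)$, the wrenches of two skew lines. Let $\pi$ be the orthogonal projection onto the four-dimensional space $E=\{w_1,w_2\}^\perp$.

The tangent space of $W_3$ at $(\mathbf n,z)$ consists of the $(\mathbf n',z')$ with $\mathbf n\cdot\mathbf n'=0$ and $\mathbf n\cdot z'+z\cdot\mathbf n'=0$. At each of $\pm w_1,\pm w_2$, the vector $aw_1+bw_2$ satisfies these equations only if $a=b=0$. So $\pi:W_3\to E$ is a local diffeomorphism at these four points.

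Consequently, there is a constant $0<\rho\le1/2$ such that every $y\in E$ with $|y|\le\rho$ has four preimages $y+y_i\in W_3$, where the $y_i\in E^\perp$ are within $1/10$ of $w_1,-w_1,w_2,-w_2$, respectively. The rhombus with these vertices has inradius $\sqrt{2/3}$. So the convex hull of the $y_i$ contains the disk of radius $1/2$ about the origin of $E^\perp$.

Let $\mathcal C$ be the cap of angular radius $\rho$ about $u_0=(0,e_3)$ in the unit 3-sphere of $E$. Define
$$U=\{w=(\mathbf n,z)\in W_3:\ |z|\le2,\ \ |u\cdot w|\le\rho\text{ for all }u\in\mathcal C\}.$$
This set contains all the preimages above, so $r(U)\ge\rho$. It contains every $(\mathbf n,0)$, since $|u\cdot(\mathbf n,0)|\le|u-u_0|\le\rho$. It is symmetric, and convex for each fixed $\mathbf n$. Thus it is admissible. By Corollary 5.2, it suffices to bound from below the size of a set $C\subseteq U$ with $r(C)\ge(1-2\epsilon)\rho$.

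Let $u\in\mathcal C$ be within angle $\rho/2$ of $u_0$. Some $w\in C$ has $u\cdot w\ge(1-2\epsilon)\rho$. Let $\vartheta$ be the acute angle between $u$ and $\pi w$. Rotate $u$ toward $\pi w$ through $\beta=\min(\vartheta,\rho/2)$, obtaining $u'\in\mathcal C$. Since $\cos\vartheta\le\cos(\vartheta-\beta)\cos\beta$,
$$(1-2\epsilon)\rho\le u\cdot w\le(u'\cdot w)\cos\beta\le\rho\cos\beta.$$
For small $\epsilon$ this forces $\vartheta=\beta=O(\sqrt\epsilon)$. So $|C|$ caps of radius $O(\sqrt\epsilon)$ cover a fixed cap of the 3-sphere, and $|C|=\Omega(\epsilon^{-3/2})$. □

### 5.2 The nasty finger in the plane

The last construction spreads its points evenly over the $J$ scales that appear in the proof of Theorem 4.2.

**Theorem 5.4** *For planar objects, $N_{nasty}(\epsilon)=\Omega\big(\epsilon^{-1/2}\sqrt{\log(1/\epsilon)}\big)$.*

**Proof.** Parametrize $W_2$, except for one vertical line, by
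$$w(t,s)=\frac{(1-t^2,\ 2t,\ s)}{1+t^2}.$$
Let $\epsilon$ be small, $\eta=13\epsilon$ and $h_j=20^{-j}$. Let $J=\Theta(\log(1/\epsilon))$ be the largest integer with $h_{2J}^2\ge4\eta$.

*The intervals.* For $J<j\le2J$, the *candidates of level $j$* are the intervals $[a,a+h_j/(8J)]$ with $a\in h_j\mathbb Z\cap[0,1)$. Keep such a candidate if, for every $1\le i<j-J$, its distance from all candidates of level $j-i$ is at least $2ih_j$. One candidate of level $j-i$ eliminates at most $20^i/(8J)+6i$ candidates of level $j$. The fraction eliminated is therefore at most
$$\sum_{i=1}^{J}\Big(\frac1{8J}+\frac{6i}{20^i}\Big)\le\frac18+\frac{120}{361}<\frac12.$$

*The points.* In every kept interval of level $j$, mark the points $(t,s)$ with
$$t=a+x,\qquad s=4-\frac jJ-\frac{x^2}{h_j^2},\qquad x\in\sqrt{\eta/J}\,\mathbb Z\cap\Big[0,\frac{h_j}{8J}\Big].$$
They have distinct values $t\in[0,1]$, and $1\le s\le3$. Each level supplies at least $1/(16\sqrt{J\eta})$ of them, so there are at least $\frac1{16}\sqrt{J/\eta}$ in all.

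Let $U$ consist of the circle $z=0$, the vertical segments from $w(t,0)$ to $w(t,s)$ for all marked points, and the negatives of these segments. This set is admissible.

*The separating functions.* Fix a marked point $(t,s)$ of level $j$ and offset $x$. Write $h=h_j$ and $\Delta=t'-t$, and put
$$F(t',s')=Jh^2(s'-s)+2Jx\Delta-\Delta^2.$$
We claim that $F\le-\eta$ at every other marked point. In the same interval, $F=-(J+1)\Delta^2\le-\eta$.

For the other intervals, note that $2Jx\le h/4$ gives
$$2Jx\Delta-\Delta^2\le h^2/32-\Delta^2/2.\tag{6}$$
Also $Jx^2\le h^2/64$. At a marked point of level $j'$ we therefore have
$$F\le(j-j'+\tfrac1{16})h^2-\Delta^2/2.$$
If $j'>j$, this is at most $-h^2/4$. The same bound holds if $j'=j$, since then $|\Delta|\ge7h/8$, and if $j'<j$, since then $|\Delta|\ge2(j-j')h$. As $h^2\ge4\eta$, the claim follows.

If $s'\le0$ and $t'$ is arbitrary, then (6), $s\ge1$ and $1+t'^2\le3+2\Delta^2$ give
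$$F\le-(h^2+\Delta^2)/2\le-\tfrac\eta2(1+t'^2).$$

Since $F$ is a linear combination of $1,t',t'^2$ and $s'$, there is an affine function $f$ on $\mathbb R^3$ with $f(w(t',s'))=F(t',s')/(1+t'^2)$. The function $F$ increases with $s'$. The preceding bounds thus show that $f\le-\eta/2$ on all of $U$ except the segment belonging to $(t,s)$; on the omitted vertical line this follows by continuity. Also $f(w(t,s))=0$. Averaging the values of $f$ at $(\pm1,0,0)$, and using $Jh^2\le1$, gives
$$f(0)=\tfrac12\big(F(0,0)-1\big)\ge-3.$$

Now let $C\subseteq U$ satisfy $\operatorname{conv}C\supseteq(1-2\epsilon)\operatorname{conv}U$. Its convex hull contains $(1-2\epsilon)w(t,s)$, where $f$ has the value $2\epsilon f(0)\ge-6\epsilon>-\eta/2$. So $C$ meets the segment of $(t,s)$. This holds for every marked point, whence $|C|\ge\frac1{16}\sqrt{J/\eta}$. Corollary 5.2 completes the proof. □

Theorem 1.1 now follows from Corollary 3.2, Theorems 4.1, 4.2, 5.3 and 5.4, and the example after Corollary 5.2.

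## 6 Concluding Remarks

The structure of the wrench map lowers the exponent in the number of fingers from $5/2$ to $3/2$ in space, and from $1$ to $1/2$ in the plane. For assemblies it makes the exponent independent of the number of parts.

Two questions remain. Our planar constants are explicit, but the constant in Theorem 1.2 comes from a compactness argument, and it would be useful to have a numerical value for $W_3$. Also, the convex objects of Lemma 5.1 may be large. This is immaterial for the nasty finger measure and for universal grasps, which are invariant under scaling the object. The residual radius depends on the unit of length, however, and we do not know whether convex spatial objects of unit diameter need $\Omega(\epsilon^{-3/2})$ fingers for that measure.
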